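# Tyler Whitening Is Asymptotically Conditioning on Tightness, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust test of elliptical symmetry can be built by whitening the directions of the observations with Tyler's estimator. The whitened directions are dependent, since they form a unit norm tight frame. We determine their joint null distribution. Take $n$ independent observations from a centered elliptical law on $\mathbb R^p$ with no mass at the origin, and apply a common random rotation to the whitened directions. For large $n$, uniformly over $2\le p\le n-2$, their law is within total variation distance $n^{-1/2}\log^C n$ of two others: independent uniform directions conditioned to be a tight frame, and the normalized volume on real unit norm tight frames. This gives an asymptotically uniform sampler for such frames and an asymptotic formula for their volume. We also prove a finite de Finetti theorem with a sharp threshold: $k\ge2$ of these directions are asymptotically independent and uniform in total variation if and only if $kp=o(n)$.

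## I. Introduction

Goodness-of-fit statistics are usually designed for independent data and then applied to residuals, which fitting has made dependent. With finitely many parameters, this dependence can be handled one statistic at a time. A scatter matrix, however, has about $p^2/2$ parameters, which may far exceed the number of observations. In this paper we describe the dependence of the whole sample when the fit is Tyler's estimator.

### A. Tests for Elliptical Symmetry

Recent tests of ellipticity use local optimality theory [3], kernel embeddings [4], or high-dimensional approximations [5]. Soloveychik [1] whitens the directions with Tyler's estimator [2] and applies the Ajne and Giné uniformity statistics. He observes that the whitened directions are exchangeable but not extendable, and studies them in fixed dimension. He attributes the smaller values of the Giné statistic to one identity: the sample covariance of the whitened directions is exactly $I/p$. We ask whether this identity accounts for all of their dependence.

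### B. Covariance Estimation and Random Frames

The accuracy of Tyler's estimator in high dimension is well understood [6]–[8]. Franks and Moitra [7] connected it with frame scaling and the spectral analysis of [9], and Lau and Ramachandran [8] obtained optimal error bounds. These results bound how far whitening moves the sample, without identifying the resulting law.

Unit vectors with sample covariance $I/p$ are called *unit norm tight frames*. They form a variety that may be singular [10]. Random frames satisfying one of the two constraints, unit norms or tightness, nearly satisfy the other [11]. Imposing both is harder. Faldet and Shonkwiler [12] give a symplectic sampler for complex frames, and report that its implementation is practical only in low dimension.

The closest precedent for our starting point is due to Cantarella and Schumacher [13]. They close random polygons by a Möbius map and compute weights that correct the resulting bias. For $p=2$, doubling the angles turns Tyler whitening into their map for equilateral planar polygons.

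### C. Our Approach and Contribution

For centered real elliptical data, up to a common rotation, and uniformly over $2\le p\le n-2$ as $n\to\infty$, we prove the following.

1. Whitening, conditioning on tightness, and sampling a tight frame uniformly give asymptotically the same law (Theorem 1). No reweighting is needed.
2. The volume of the frame variety is given by an explicit formula with vanishing relative error (Corollary 1). This is an analog of the Canfield–McKay formula for doubly stochastic matrices [17].
3. A prescribed subsample of size $k\ge2$ is asymptotically i.i.d. uniform exactly when $kp/n\to0$ (Theorem 2).

The exact density of the whitened sample contains an integral over $n-1$ scaling variables. We evaluate it on a set that is typical for independent beta variables. An isoperimetric argument then shows that this set carries almost all of the integral. A separate estimate controls frames near the singularities, where the conditioned law has unbounded density.

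Sections II and III give the setup and the problem. Section IV contains the exact density and the auxiliary estimates, and Section V the main results. The longer proofs are in the Appendix.

## II. Notation and Setup

Let $\sigma$ be the uniform law on $\mathbb S^{p-1}$, and put
$$\gamma=p/n,\qquad \omega=\gamma(1-\gamma),\qquad \ell=\log n .$$
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

The constants $c,C>0$ are absolute and may change from line to line. Throughout, $n$ exceeds an absolute constant. The symbol $\tilde O(a)$ denotes a quantity bounded by $a\ell^C$ in absolute value. A quantity is *negligible* if it is at most $e^{-c\ell^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**Definition 1.** Under the hypothesis $\mathcal H_0$, the observations are $x_i=r_i\Omega^{1/2}w_i$, $i\le n$, where $\Omega\succ0$, $r_i>0$, and the $w_i$ are i.i.d. with law $\sigma$. Tyler's estimator and the whitened directions are defined by
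$$T=\frac pn\sum_i\frac{x_ix_i^\top}{x_i^\top T^{-1}x_i},\qquad t_i=\frac{T^{-1/2}x_i}{|T^{-1/2}x_i|}. \tag{1}$$

For $n>p$, the matrix $T$ almost surely exists and is unique up to scale [2]. The radii cancel in (1), so no assumption on their law is needed. The whitened sample belongs to
$$\mathcal F=\Big\{t\in(\mathbb S^{p-1})^n:\ \sum_i t_it_i^\top=\tfrac np I\Big\},\qquad d:=\dim\mathcal F=(p-1)\Big(n-\frac p2-1\Big).$$

**Definition 2.** We consider three laws on $\mathcal F$.

- The *whitened law* $\mathsf W$ is the law of $(Ot_1,\dots,Ot_n)$ under $\mathcal H_0$, where $O$ is an independent Haar orthogonal matrix.
- The *uniform law* $\mathsf U$ is normalized $d$-dimensional Hausdorff measure.
- The *conditioned law* $\mathsf C$ is $\sigma^{\otimes n}$ conditioned on $\sum w_iw_i^\top=(n/p)I$ by the coarea formula. That is, it is Hausdorff measure divided by the normal Jacobian of $w\mapsto\sum w_iw_i^\top$, and then normalized.

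Our proof shows that the last measure is finite. The rotation $O$ does not affect statistics of the inner products $\langle t_i,t_j\rangle$, such as those in [1], and it can be omitted when $\Omega=I$.

## III. Problem Formulation and State of the Art

Our goal is to compare $\mathsf W$, $\mathsf C$ and $\mathsf U$, and to compare their $k$-vector marginals with $\sigma^{\otimes k}$.

For Gaussian vectors whitened by their sample covariance, both questions are settled. The whitened data matrix is uniform on a Stiefel manifold and independent of the sample covariance, so whitening is exactly conditioning. Its rescaled $k\times p$ blocks are close to Gaussian in total variation when $kp=o(n)$ [14], [15]. These facts rest on a transitive group of rotations that mixes the observations. Such rotations do not preserve unit norms.

For Tyler's estimator with $p$ fixed, classical likelihood approximations [16] suggest that whitening should resemble conditioning. They give no control when $p$ grows with $n$.

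## IV. Problem Reformulation and Auxiliary Results

### A. Methodology

Let $V$ be the $n\times p$ matrix with rows $v_i^\top=\sqrt\gamma\,t_i^\top$. It belongs to the Stiefel manifold $\mathrm{St}=\{V:V^\top V=I\}$, which we give the Euclidean metric. Let $\mathrm{Gr}$ be the Grassmannian of rank $p$ projections, with the quotient metric. Then $P=VV^\top$ lies in
$$\mathcal M=\{P\in\mathrm{Gr}:\ P_{ii}=\gamma\text{ for all }i\}.$$
All three laws are rotation invariant, so we may identify them with the corresponding laws of $P$.

For any $Q=VV^\top\in\mathrm{Gr}$ and $s\in\mathbb R^n$, put $S=\operatorname{diag}(s)$. Let $Q^s$ be the projection onto the column space of $e^{S/2}V$, and define
$$f_Q(s)=\log\det(V^\top e^SV)-\gamma\sum_i s_i .$$
Let $L(Q)$ be the graph Laplacian with edge weights $Q_{ij}^2$. Differentiation gives
$$\frac{d}{du}Q^{us}\Big|_{u=0}=\tfrac12(SQ+QS)-QSQ,\qquad \partial_i f_Q(s)=Q^s_{ii}-\gamma,\qquad \nabla^2f_Q(s)=L(Q^s). \tag{2}$$
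Thus $f_Q$ is convex and invariant under shifts along $\mathbf 1=(1,\dots,1)^\top$. For $P\in\mathcal M$ we have $f_P\ge f_P(0)=0$.

If the columns of $V_\perp$ complete those of $V$ to an orthonormal basis, then
$$u^\top L(Q^s)u=\big\|(V_\perp^\top e^{-S}V_\perp)^{-1/2}\,V_\perp^\top\operatorname{diag}(u)V\,(V^\top e^SV)^{-1/2}\big\|_F^2 .$$
Consequently,
$$L(Q^s)\succeq e^{-2\|s\|_\infty}L(Q). \tag{3}$$

For $P\in\mathcal M$, define
$$R=I-L(P)/\omega,\qquad D=\det\big((I-R)|_{\mathbf 1^\perp}\big),\qquad Z=\int_{\mathbf 1^\perp}e^{-nf_P(s)/2}\,ds .$$
The matrix $R$ is symmetric and doubly stochastic, with zero diagonal and off-diagonal entries $P_{ij}^2/\omega$. Its eigenvalues on $\mathbf 1^\perp$ sum to $-1$, so $D\le e$. We call $P$ *regular* if $D>0$.

**Proposition 1 (Exact laws).** Nonregular points have zero volume in $\mathcal M$, and
$$\mathsf U\propto \mathrm{vol}_{\mathcal M},\qquad \mathsf C\propto D^{-1/2}\,\mathrm{vol}_{\mathcal M}.$$
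The law $\mathsf C$ is also the coarea conditional law of a uniform $V\in\mathrm{St}$ given $|v_i|^2=\gamma$ for all $i$.

A uniform $Q\in\mathrm{Gr}$ is almost surely of the form $P^s$ for a unique regular $P\in\mathcal M$ and a unique $s\perp\mathbf 1$. This $P$ has law $\mathsf W$, and $(P,s)$ has joint law
$$\frac{(\omega/4)^{(n-1)/2}}{\mathrm{vol}(\mathrm{Gr})}\,D^{1/2}e^{-nf_P(s)/2}\ \mathrm{vol}_{\mathcal M}(dP)\,ds. \tag{4}$$

The isometry $P\mapsto I-P$ preserves $L$ and satisfies $I-P^s=(I-P)^{-s}$. It therefore carries the three laws for $p$ to those for $n-p$.

### B. Auxiliary Results

In this subsection and in its proofs, $2\le p\le n/2$. With $\mathrm B$ the beta function, put
$$z=\frac{\mathrm B(p/2,(n-p)/2)}{\gamma^{p/2}(1-\gamma)^{(n-p)/2}},\qquad Z_*=z^n\sqrt{\frac{n\omega}{4\pi}} .$$

**Lemma 1.** We have $\mathbb E_{\mathsf W}\exp(cn\|R\|_F^2)\le e^{Cn}$.

**Lemma 2.** There are absolute constants $c_0\in(0,1)$ and $C$, and numbers $D_{n,p}$, such that the following set $\mathcal G\subset\mathcal M$ has overwhelming probability under $\mathsf W$:
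$$\max_{i,j}R_{ij}\le\frac{\ell^C}{n},\qquad \|R\|_F\le C,\qquad R|_{\mathbf 1^\perp}\preceq(1-c_0)I,\qquad \Big|\log\frac D{D_{n,p}}\Big|\le\frac{\ell^C}{\sqrt n}.$$

The second and third conditions imply $c\le D\le e$ on $\mathcal G$.

**Proposition 2 (The scaling integral).** Uniformly on $\mathcal G$,
$$Z=Z_*D^{-1/2}\big(1+\tilde O(n^{-1/2})\big).$$
Moreover, $Z\ge cZ_*/n$ for every $P\in\mathcal M$.

These statements compare the three densities on $\mathcal G$. We must also show that $\mathsf C$ and $\mathsf U$ put little mass elsewhere. By (4), the measures
$$\mathsf C_0=\frac{Z_*}{DZ}\,\mathsf W,\qquad \mathsf U_0=D^{1/2}\,\mathsf C_0=\frac{(\omega/4)^{(n-1)/2}Z_*}{\mathrm{vol}(\mathrm{Gr})}\,\mathrm{vol}_{\mathcal M} \tag{5}$$
are unnormalized versions of $\mathsf C$ and $\mathsf U$.

**Proposition 3 (Rare events).** For every Borel set $\mathcal B\subset\mathcal M$,
$$\mathsf C_0(\mathcal B)\le n^C\,\mathsf W(\mathcal B)^{1/2}+e^{-n}.$$

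## V. The Law of the Whitened Sample

**Theorem 1 (Whitening and conditioning).** There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $2\le p\le n-2$ and $\varepsilon_n=n^{-1/2}\log^Cn$. For any $\mu,\nu\in\{\mathsf W,\mathsf C,\mathsf U\}$ and any Borel set $\mathcal B\subset\mathcal F$,
$$\mu(\mathcal B)\le(1+\varepsilon_n)\,\nu(\mathcal B)+e^{-c\log^2n},\qquad\text{and}\qquad d_{TV}(\mu,\nu)\le\varepsilon_n .$$

*Proof.* By the duality above we may assume $p\le n/2$. On $\mathcal G$, Proposition 2 gives
$$\frac{d\mathsf U_0}{d\mathsf W}=1+\tilde O(n^{-1/2}),\qquad \frac{d\mathsf C_0}{d\mathsf W}=D_{n,p}^{-1/2}\big(1+\tilde O(n^{-1/2})\big).$$
The complement of $\mathcal G$ is negligible for $\mathsf W$ by Lemma 2, for $\mathsf C_0$ by Proposition 3, and for $\mathsf U_0$ because $D\le e$. Hence the total masses of $\mathsf U_0$ and $D_{n,p}^{1/2}\mathsf C_0$ are $1+\tilde O(n^{-1/2})$. Normalizing proves both claims. ∎

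For example, suppose that a rotation invariant test rejects with probability $\alpha_n\ge n^{-K}$ under $\mathsf C$, with $K$ fixed. Applied to the whitened sample, it has level $(1+o(1))\alpha_n$ under $\mathcal H_0$. No smoothness of the statistic is required. Read in the other direction, the theorem gives a sampler: solving (1) for standard Gaussian vectors produces a frame whose law is within $\varepsilon_n$ of uniform.

**Corollary 1 (Volume).** Uniformly over $2\le p\le n-2$, the $d$-dimensional volume of $\mathcal F$ is $1+O(\varepsilon_n)$ times
$$\gamma^{-d/2}\sqrt{\frac\pi n}\left(\frac{2\gamma^{(p-1)/2}(1-\gamma)^{(n-p-1)/2}}{\mathrm B(p/2,(n-p)/2)}\right)^{n}2^{p(p-1)/4}\prod_{j=n-p+1}^{n}\frac{2\pi^{j/2}}{\Gamma(j/2)} .$$

*Proof.* The fibers of $\mathrm{St}\to\mathrm{Gr}$ have equal volume, so
$$\mathrm{vol}(\mathcal F)=\gamma^{-d/2}\,\mathrm{vol}(\mathrm{St})\,\frac{\mathrm{vol}(\mathcal M)}{\mathrm{vol}(\mathrm{Gr})}.$$
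The last two factors in the statement multiply to $\mathrm{vol}(\mathrm{St})$. Since $\mathsf U_0$ has mass $1+O(\varepsilon_n)$, (5) gives
$$\frac{\mathrm{vol}(\mathcal M)}{\mathrm{vol}(\mathrm{Gr})}=(1+O(\varepsilon_n))\sqrt{\frac\pi n}\Big(\frac2{z\sqrt\omega}\Big)^n .$$
Both sides are unchanged by $p\mapsto n-p$, which covers $p>n/2$. ∎

Let $\mathsf W_k$ and $\mathsf C_k$ denote the laws of the first $k$ vectors.

**Theorem 2 (Finite de Finetti theorem).** For $n\ge n_0$, $2\le p\le n-2$ and $2\le k\le n$,
$$c\min\Big(1,\frac{kp}n\Big)^2\le d_{TV}(\mathsf W_k,\sigma^{\otimes k})\le C\frac{kp}n+\varepsilon_n,\qquad d_{TV}(\mathsf C_k,\sigma^{\otimes k})\le C\frac{kp}n .$$
Consequently, under each of the three laws, the total variation distance between $k$ prescribed vectors and $\sigma^{\otimes k}$ tends to zero as $n\to\infty$ if and only if $kp/n\to0$.

The proof is in the Appendix. It follows that a rotation invariant test using $k=o(n/p)$ prescribed whitened directions may asymptotically keep its known-scatter critical values. When $p$ is proportional to $n$, even two directions are detectably dependent.

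## VI. Conclusion

Under the centered elliptical hypothesis, the tightness identity emphasized in [1] asymptotically accounts for the entire joint law of the whitened directions, up to rotation. This holds uniformly over $2\le p\le n-2$, and the dependence first becomes visible in subsamples of order $n/p$. Our results concern the null distribution for real data with known center. We do not claim that the rate $\varepsilon_n$ is optimal.

## Appendix

We use the following standard facts.

- **(T1)** For every $m$, a 1-Lipschitz function $g$ on $(\mathbb S^{p-1})^m$ satisfies $\mathbb P(|g-\mathbb Eg|>u)\le2e^{-cpu^2}$. On $SO(n)$ with the Frobenius distance, the same holds with $n$ in place of $p$ [20].
- **(T2)** For every $m$, a smooth $g$ on $(\mathbb S^{p-1})^m$ satisfies $\mathbb E|g-\mathbb Eg|\le Cp^{-1/2}\,\mathbb E|\nabla g|$. This is the tensorized Cheeger inequality [21].
- **(T3)** If $X$ has a log-concave density and $g$ is Lipschitz, then $\operatorname{Var}g(X)\le C\,\mathbb E|X|^2\,\mathbb E|\nabla g(X)|^2$ [19].
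- **(T4)** Let $\eta_k$ be independent and centered, with $\mathbb Ee^{c|\eta_k|}\le C$. Let $a_k$ depend only on $\eta_1,\dots,\eta_{k-1}$, with $|a_k|\le a$. Then w.o.p. all partial sums of $\sum_{k\le n}a_k\eta_k$ are $\tilde O(a\sqrt n)$. This is the martingale Bernstein inequality. By truncating $a_k$, it suffices that $|a_k|\le a$ w.o.p.

We also use the matrix Bernstein, Hanson–Wright and Vapnik–Chervonenkis inequalities. Finally, the singular values of an $m\times p$ Gaussian matrix lie within $\sqrt p+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$. See [22] for these four results.

### Proof of Proposition 1

On $\mathrm{St}$, the gradient of $\sum s_iP_{ii}$ is $2(I-P)SV$, with squared norm $4s^\top L(P)s$. Hence the regular part of $\mathcal M$ is a manifold of dimension $(p-1)(n-p-1)$. The normal Jacobian of the diagonal map there is a constant times $D^{1/2}$.

A nonregular $P$ has a disconnected graph. It splits into at least two regular blocks, with ranks $p_a\ge1$ and coranks $q_a\ge1$. For each splitting, the dimension is $\sum(p_a-1)(q_a-1)<(p-1)(n-p-1)$.

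On the product of spheres, for symmetric traceless $A$, the gradient of $\sum t_i^\top At_i$ at a point of $\mathcal F$ has squared norm
$$\frac4\gamma\langle A,A-\mathcal KA\rangle,\qquad \mathcal KA=\gamma\sum_i(t_i^\top At_i)\,t_it_i^\top .$$
The operator $\mathcal K$ on symmetric matrices has the same nonzero eigenvalues as $(P_{ij}^2/\gamma)=I-L(P)/\gamma$. Its eigenvector $I$ corresponds to $\mathbf 1$. This normal Jacobian is therefore also a constant times $D^{1/2}$, which proves the claims about $\mathsf C$.

Let $G$ be an $n\times p$ standard Gaussian matrix, and let $Q$ project onto its column space. Under $\mathcal H_0$, the data matrix can be represented as $G\Omega^{1/2}$ with positively rescaled rows. The whitened projection $P$ then lies in $\{Q^s\}\cap\mathcal M$. Almost surely $L(Q)$ has rank $n-1$. By (2) and (3), $f_Q$ is strictly convex on $\mathbf 1^\perp$, so this intersection is a single regular point and $s$ is unique.

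It remains to compute the Jacobian of $(P,s)\mapsto P^s$. At $s=0$, the derivative in a direction $u\perp\mathbf 1$ is normal to $\mathcal M$ and has squared norm $u^\top L(P)u/4$. The Jacobian there is $(\omega/4)^{(n-1)/2}D^{1/2}$.

For fixed $s$, the map $Q\mapsto Q^s$ acts on tangent matrices by
$$\Xi\mapsto(V_\perp^\top e^{-S}V_\perp)^{-1/2}\,\Xi\,(V^\top e^SV)^{-1/2}.$$
Jacobi's identity gives $\det(V_\perp^\top e^{-S}V_\perp)=e^{-\sum s_i}\det(V^\top e^SV)$, so this linear map has determinant $e^{-nf_Q(s)/2}$. Since $(P^u)^s=P^{u+s}$, formula (4) follows. ∎

### Proof of Lemma 1

Use the coupling $Q=P^s$ of (4), and write $f=f_P$. Convexity gives $f(s)\ge2f(s/2)$. A change of variables, as in the information concentration bound of [18], yields
$$\mathbb E[e^{nf(s)/4}\mid P]\le\frac1Z\int_{\mathbf 1^\perp}e^{-nf(s/2)/2}\,ds=2^{n-1}. \tag{6}$$
If $\vartheta_a$ are the principal angles between the ranges of $P$ and $Q$, then
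$$\prod_a\cos^2\vartheta_a=e^{2f(s/2)-f(s)}\ge e^{-f(s)}.$$
Therefore $\|P-Q\|_F^2=2\sum\sin^2\vartheta_a\le2f(s)$.

Extend $R$ to all of $\mathrm{Gr}$ by setting $R(Q)_{ii}=0$ and $R(Q)_{ij}=\min(Q_{ij}^2,\gamma^2)/\omega$ for $i\ne j$. This map is 4-Lipschitz in the Frobenius norm, so
$$\|R(P)\|_F^2\le2\|R(Q)\|_F^2+64f(s).$$
Given $Q_{11}$, the rest of the first row of $Q$ is uniform on a sphere of squared radius $Q_{11}(1-Q_{11})$. Thus $\mathbb EQ_{12}^4\le C\gamma^2/n^2$, and $\mathbb E\|R(Q)\|_F^2\le C$. By (T1), $\mathbb E\exp(cn\|R(Q)\|_F^2)\le e^{Cn}$. Combine this with (6), using Hölder's inequality. ∎

### Proof of Lemma 2

The bound on $\|R\|_F$ follows from Lemma 1. For the other bounds, let $X$ have rows $\sqrt\gamma\,w_i^\top$, and put
$$\Lambda=X^\top X,\qquad \Lambda_i=\Lambda-\gamma w_iw_i^\top,\qquad \hat P=X\Lambda^{-1}X^\top .$$
The whitened projection is the point of $\{\hat P^s\}$ that lies in $\mathcal M$. All estimates in this proof hold w.o.p.

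*Step 1: entries of $\hat P$.* The matrix Bernstein inequality gives $\|\Lambda-I\|=\tilde O(\sqrt\gamma)$. We also have $cI\preceq\Lambda_i\preceq\Lambda\preceq CI$. For $p\le\sqrt n$, this follows from the same bound. For $p>\sqrt n$, write $w_i=g_i/|g_i|$ with Gaussian $g_i$. Then use $p/2\le|g_i|^2\le2p$, the Gaussian singular value bounds, and $p\le n/2$.

The Sherman–Morrison formula gives, for all $i,j$,
$$\hat P_{ij}=(1-\hat P_{ii})\,\gamma\,w_i^\top\Lambda_i^{-1}w_j. \tag{7}$$
Condition on all vectors except $w_i$. The Hanson–Wright bound passes from Gaussian vectors to their directions by Jensen's inequality, and gives
$$w_i^\top\Lambda_i^{-1}w_i=\frac{\operatorname{Tr}\Lambda_i^{-1}}p+\tilde O\Big(\frac{\|\Lambda_i^{-1}-I\|_F}p\Big)=\frac{\operatorname{Tr}\Lambda^{-1}}p+\tilde O(n^{-1/2}).$$
So the $\hat P_{ii}$ agree up to a factor $1+\tilde O(n^{-1/2})$, and their sum is $p$. Applying (T1) to (7) for $j\ne i$, we obtain
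$$\hat P_{ii}=\gamma\big(1+\tilde O(n^{-1/2})\big),\qquad \hat P_{ij}=\tilde O(\gamma/\sqrt p)\quad(i\ne j). \tag{8}$$

*Step 2: spectral gap.* For a small absolute $a>0$ and each $i$, at least $3n/4$ indices $j\ne i$ satisfy $|w_i^\top\Lambda_i^{-1}w_j|\ge a/\sqrt p$. To see this, note that a central slab of width $a/\sqrt p$ has $\sigma$-measure at most $Ca$.

If $p\le\sqrt n$, apply the Vapnik–Chervonenkis inequality to the class of all slabs, whose dimension is $O(p)$. If $p>\sqrt n$, apply (T1) to
$$w_i\mapsto\frac1n\sum_{j\ne i}\Big(2-\frac{\sqrt p}a|w_i^\top\Lambda_i^{-1}w_j|\Big)_+ ,$$
which has conditional mean at most $Ca$ and is $C/a$-Lipschitz.

By (7), the graph of pairs with $\hat P_{ij}^2\ge c\gamma/n$ has minimum degree at least $3n/4$. The Laplacian of its complement has norm at most $n/2$, so its own spectral gap is at least $n/2$. Hence $L(\hat P)\succeq c\gamma I$ on $\mathbf 1^\perp$.

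*Step 3: scaling.* As in [7], [9], we use the gap to control a path to the scaling solution. Let $y_i=\gamma-\hat P_{ii}$, and solve
$$L(\hat P^s)\dot s=y,\qquad s(0)=0,\qquad s\perp\mathbf 1 .$$
By (2), the diagonal of $Q=\hat P^s$ moves linearly and reaches $\gamma\mathbf 1$ at time one, if the solution exists that long.

While $\|s\|_\infty\le n^{-1/4}$, (3) preserves the gap, so $|\dot s|=\tilde O(1)$. Integrating (2) along $\hat P^{us}$, $0\le u\le1$, gives
$$|Q_{ij}-\hat P_{ij}|\le C\gamma\|s\|_\infty,\qquad \sum_j(Q_{ij}-\hat P_{ij})^2\le C\gamma\|s\|_\infty^2. \tag{9}$$
Together with (8), this shows that $\sum_{j\ne i}Q_{ij}^4=\tilde O(\gamma^2/n)$. The $i$-th equation reads
$$Q_{ii}(1-Q_{ii})\dot s_i=y_i+\sum_{j\ne i}Q_{ij}^2\dot s_j ,$$
and Cauchy–Schwarz yields $\|\dot s\|_\infty=\tilde O(n^{-1/2})$.

The solution therefore reaches time one with $\|s\|_\infty=\tilde O(n^{-1/2})$. Now (3), (8) and (9) give the gap and the entry bound for $R(P)$. They also give $\|R(P)-R(\hat P)\|_F=\tilde O(n^{-1/2})$.

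*Step 4: the determinant.* Choose a smooth compactly supported $h$ with $h(x)=\log(1-x)+x$ on $[-1,1-c_0]$ and $h(1)=1$. Then $\log D=\operatorname{Tr}h(R(P))$. Since $|h'(x)|\le C|x|$, the function $\operatorname{Tr}h$ is $C$-Lipschitz on Frobenius balls of bounded radius.

The map $w\mapsto\hat P$ is $C\sqrt\gamma$-Lipschitz on the set where $\Lambda\succeq cI$. Hence $\operatorname{Tr}h(R(\hat P))$ agrees w.o.p. with a $C\sqrt\gamma$-Lipschitz function on the whole product of spheres. By (T1), it is within $\tilde O(\sqrt{\gamma/p})=\tilde O(n^{-1/2})$ of a constant. By Step 3, so is $\log D$. ∎

### Proof of Proposition 2

*Step 1: beta variables.* For $s\in\mathbb R^n$, put
$$b_i=\frac{\gamma e^{s_i}}{1-\gamma+\gamma e^{s_i}},\qquad \eta_i=\sqrt{\frac n{2\omega}}\,(b_i-\gamma),\qquad A=\sqrt{\frac n\omega}\,(P-\gamma I),\qquad h=\frac{\sqrt2}n .$$
Then $A_{ij}^2=nR_{ij}$. Sylvester's determinant identity gives
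$$\det(V^\top e^SV)=\det\big(I+h\operatorname{diag}(\eta)A\big)\prod_i(1-\gamma+\gamma e^{s_i}). \tag{10}$$
Set $H=-\frac n2\log\det(I+h\operatorname{diag}(\eta)A)$. Then
$$e^{-nf_P(s)/2}\,ds=z^ne^{H}\,d\mathbb P, \tag{11}$$
where under $\mathbb P$ the $b_i$ are i.i.d. $\mathrm{Beta}(p/2,(n-p)/2)$.

The $\eta_i$ have mean zero and variance $n/(n+2)$. They also satisfy $\mathbb Ee^{c|\eta_i|}\le C$. Indeed, write $b_i=\chi_p^2/(\chi_p^2+\chi_{n-p}^2)$. Then $\eta_i$ is the conditional expectation, given $b_i$, of the Gaussian quadratic form $((1-\gamma)\chi_p^2-\gamma\chi_{n-p}^2)/\sqrt{2n\omega}$, which has unit variance.

*Step 2: the bound for every $P$.* Let $x_i=e^{s_i}-1$. Since $e^{s_i}$ has the $F(p,n-p)$ distribution,
$$0\le\mathbb Ex_i\le C/n,\qquad \mathbb Ex_i^2\le C/p,\qquad \mathbb Ex_i^4\le C/p^2 .$$
We have $\log(1+u)\le u-u^2/2+u^3/3$ for $u>-1$, and the difference is at most $Cu^4$ for $u\ge-1/2$. Apply the first fact to the eigenvalues of $V^\top\operatorname{diag}(x)V$, and the second to $\gamma x_i$. By (10),
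$$-\frac2nH\le\sum_{i\ne j}P_{ij}^2\Big(\gamma x_i^2x_j-\frac{x_ix_j}2\Big)+\frac13\operatorname{Tr}\big[(\operatorname{diag}(x)(P-\gamma I))^3\big]+C\gamma^4\sum_ix_i^4 .$$
Here $\sum_{i\ne j}P_{ij}^2=n\omega$, and only distinct indices contribute to the trace. The right side thus has expectation at most $C/n$, so $\mathbb EH\ge-C$.

Write $s=\bar s+u\mathbf 1$ with $\bar s\perp\mathbf 1$, so that $ds=\sqrt n\,d\bar s\,du$. Since $\mathbb E|u|\le\mathbb E|s_1|\le C$, (11) and Jensen's inequality give
$$\sqrt n\,Z=\tfrac12z^n\,\mathbb Ee^{H-|u|}\ge cz^n .$$
This proves $Z\ge cZ_*/n$. From now on, $P\in\mathcal G$.

*Step 3: expansion of $H$.* We claim that w.o.p.
$$H=\tfrac12\eta^\top R\eta+\tilde O(n^{-1/2}). \tag{12}$$
Let $Y_k=h\operatorname{diag}(\eta_1,\dots,\eta_k,0,\dots,0)$ and $A^{(k)}=A(I+Y_kA)^{-1}$. These matrices exist by (10) and are symmetric. With $a_k=A^{(k-1)}_{kk}$, rank one updates give
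$$H=-\frac n2\sum_k\log(1+h\eta_ka_k),\qquad A^{(k)}_{ij}=A^{(k-1)}_{ij}-\frac{h\eta_k}{1+h\eta_ka_k}A^{(k-1)}_{ik}A^{(k-1)}_{kj}.$$

On $\mathcal G$ we have $\max|A_{ij}|\le\ell^C$, and w.o.p. $\|\eta\|_\infty\le\ell^2$. As long as the entries remain below $2\ell^C$, dropping the denominator changes each increment by $\tilde O(n^{-2})$. Apply (T4) to the stopped recursion. It gives $\max|A^{(k)}_{ij}-A_{ij}|=\tilde O(n^{-1/2})$, so the stopping never occurs.

Since $A_{kk}=0$, we have $a_k=\tilde O(n^{-1/2})$. A second use of (T4), with coefficients $(A^{(j-1)}_{jk})^2-A_{jk}^2$, gives
$$a_k=-h\sum_{j<k}\eta_jA_{jk}^2+\tilde O(n^{-1}).$$
The error here depends only on $\eta_1,\dots,\eta_{k-1}$. Expand the logarithms and use (T4) a third time. Since $nh^2/2=1/n$, we obtain (12).

*Step 4: Gaussian replacement.* Put
$$\theta=n^{-1/2}\sum_i\eta_i,\qquad F=\tfrac12\eta^\top R\eta-\tfrac12\theta^2,\qquad \kappa=c_0/2,\qquad \tau=K\ell,$$
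where the constant $K\ge1/\kappa$ is chosen below. We claim that
$$\mathbb P(F>\tau)\le Ce^{-(1+\kappa)\tau},\qquad \mathbb E[e^F;F\le\tau]=D^{-1/2}+\tilde O(n^{-1/2}). \tag{13}$$

For $a\in\{1,1+\kappa\}$, let $\psi_a(x)=(e^{-ax}+e^{-2a\tau})^{-1}$. This function is at most $n^{4K}$, and its first three derivatives are bounded in absolute value by $C\psi_a$.

Following Lindeberg, replace the $\eta_i$ one at a time by standard Gaussians. As a function of the coordinate $x$ being replaced, $F=F_0+\beta x-x^2/(2n)$. Here $F_0$ and $\beta$ depend on the other coordinates, and $\beta=\tilde O(n^{-1/2})$ w.o.p. by (T4). For such $\beta$, and for either law of $x$, Taylor's formula gives
$$\mathbb E_x\psi_a(F)=\psi_a(F_0)-\frac{\psi_a'(F_0)}{2n}+\frac{\beta^2\psi_a''(F_0)}2+\tilde O(n^{-3/2})\,\psi_a(F_0).$$
All $n$ replacements together therefore change $\mathbb E\psi_a(F)$ by a factor $1+\tilde O(n^{-1/2})$, up to a negligible term.

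For Gaussian variables, $\mathbb Ee^{aF}=\det((I-aR)|_{\mathbf 1^\perp})^{-1/2}$. This is at most $C$, because $R$ has zero trace, bounded Frobenius norm and gap $c_0$. Hence $\mathbb E\psi_{1+\kappa}(F)\le C$ for both laws, which gives the first part of (13). The second part follows from
$$0\le e^x-\psi_1(x)\le e^{(1+\kappa)x-2\kappa\tau},\qquad |e^x1_{\{x\le\tau\}}-\psi_1(x)|\le2e^{-\kappa\tau}\psi_{1+\kappa}(x).$$

*Step 5: the whole integral.* Along the line $\bar s+u\mathbf 1$, the function $\theta$ increases with derivative
$$\theta'=\frac1{\sqrt{2\omega}}\sum_ib_i(1-b_i)=n\sqrt{\frac\omega2}\Big(1+\frac{(1-2\gamma)\sqrt2\,\theta}{n\sqrt\omega}-\frac{2|\eta|^2}{n^2}\Big). \tag{14}$$
Its range is a fixed interval containing $(-\sqrt n,\sqrt n)$. Use $(\bar s,\theta)$ as coordinates, and define the log-concave measure
$$m=e^{-nf_P(\bar s)/2-\theta^2/2}\,d\bar s\,d\theta .$$
Its total mass is $\sqrt{2\pi}\,Z$, up to a negligible relative error. By (11), $m=n^{-1/2}z^n\theta'e^{H-\theta^2/2}\,\mathbb P$.

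Let $\mathcal A$ be the set where
$$\|\eta\|_\infty\le\ell^2,\qquad|\theta|\le\ell^2,\qquad|H-\tfrac12\eta^\top R\eta|\le\ell^Cn^{-1/2},\qquad F\le\tau ,$$
with $C$ from (12). Define $\mathcal A^+$ by doubling the first three bounds and replacing $\tau$ by $\tau+1$. By (12)–(14),
$$m(\mathcal A)=\sqrt{2\pi}\,Z_*D^{-1/2}\big(1+\tilde O(n^{-1/2})\big),\qquad m(\mathcal A^+\setminus\mathcal A)\le Ce^{-\kappa\tau}m(\mathcal A). \tag{15}$$

The distance from $\mathcal A$ to the complement of $\mathcal A^+$ is at least $n^{-C}$, with $C$ independent of $K$. Indeed, $\theta'\ge1$ on $\mathcal A^+$, and $\nabla_s\theta/\theta'$ is a probability vector. So a unit speed segment in the coordinates $(\bar s,\theta)$ has $\|\dot s\|_\infty\le3$ while it stays in $\mathcal A^+$. The four defining functions have polynomially bounded derivatives in $s$; for $H$, use $\partial_iH=-\frac n2(P^s_{ii}-b_i)$.

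Let $\bar m$ be $m$ normalized to a probability. By (3), $f_P(\bar s)\ge c\gamma$ when $|\bar s|=1$. Convexity then gives $|\bar s|\le1+Cnf_P(\bar s)$ everywhere. By (6), the second moment of $\bar m$ is at most $Cn^2$.

Apply (T3) to an $n^C$-Lipschitz function equal to one on $\mathcal A$ and to zero outside $\mathcal A^+$. This gives
$$\bar m(\mathcal A)\,\big(1-\bar m(\mathcal A^+)\big)\le n^{C_1}\,\bar m(\mathcal A^+\setminus\mathcal A),$$
with $C_1$ independent of $K$. Choose $K=(C_1+1)/\kappa$. By (15), $\bar m(\mathcal A)=1-O(1/n)$, and the first formula in (15) completes the proof. ∎

### Proof of Proposition 3

Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the eigenvalues of $I-R$ on $\mathbf 1^\perp$. We first prove that, for $\epsilon\le n^{-32}$,
$$\int_{\{\lambda_k\le\epsilon\}}D\,d\mathsf C_0\le n^{Cn}\epsilon^{kn/16}. \tag{16}$$

The ball $|s|\le1/n$ in $\mathbf 1^\perp$ has volume at least $n^{-Cn}$, and $f_P\le1$ on it. Stirling's formula gives $Z_*\le C^n$. By (4) and (5), the left side of (16) is at most
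$$n^{Cn}\,\mathbb P(\lambda_k\le\epsilon,\ |s|\le1/n), \tag{17}$$
where $P^s$ projects onto the column space of a Gaussian matrix $G$ with rows $g_i^\top$. This column space is independent of $G^\top G$. At the cost of a factor two, we may therefore add the condition $\|G\|\le n$.

Suppose that $\lambda_k\le\epsilon$, and join $i$ and $j$ when $R_{ij}>n^2\epsilon$. The nonzero Laplacian eigenvalues of an unweighted graph on $n$ vertices are at least $n^{-2}$. Hence this graph has at least $k+1$ components. Between different components, $|\langle t_i,t_j\rangle|\le\delta:=(n^3\epsilon)^{1/2}$.

Among the $t_i$, choose a basis of $\mathbb R^p$ with maximal absolute determinant. By Cramer's rule, every $t_j$ has coefficients in $[-1,1]$ in this basis. Write $t_j=a+a'$, where $a$ collects the terms from the component of $j$. Then
$$|a'|^2=\langle a',t_j\rangle-\langle a',a\rangle\le n^2\delta ,\qquad\text{so}\qquad |a'|\le n^2\epsilon^{1/4}<1 .$$
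Every component thus contains a basis index, and none contains more than $p-k$ of them.

We have $G=e^{S/2}VM$ with $\|M\|\le e^{1/(2n)}n$. So each nonbasis row $g_j$ lies within $2n^3\epsilon^{1/4}\le\epsilon^{1/8}$ of the span of the basis rows in its component. That span has codimension at least $k$.

Fix the partition and the basis indices, and condition on the basis rows. The other $n-p$ rows are independent, so the probability is at most $\epsilon^{k(n-p)/8}$. There are at most $(2n)^n$ choices of partition and basis. With (17) and $n-p\ge n/2$, this proves (16).

Next, let
$$u=\max\{k\log(1/\lambda_k):\lambda_k\le n^{-32}\},$$
with $u=0$ if the set is empty. Since $\sum_{k<n}1/k\le2\ell$, we have $D\ge n^{-32n}e^{-2u\ell}$. By (16), for integers $j\ge1$,
$$\mathsf C_0(j\le u<j+1)\le n^{Cn}e^{2(j+1)\ell-jn/16}.$$
Summing over $j$ shows that $\mathsf C_0(\lambda_1<n^{-K})\le e^{-n}$ for a large absolute constant $K$.

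Finally, suppose that $\lambda_1\ge n^{-K}$. At most $4\|R\|_F^2$ eigenvalues of $R$ exceed $1/2$. The others have nonpositive sum and satisfy $\log(1-x)\ge-x-x^2$. Thus $D\ge n^{-5K\|R\|_F^2}$. Since $Z\ge cZ_*/n$,
$$\mathsf C_0(\mathcal B)\le e^{-n}+Cn\,\mathbb E_{\mathsf W}\big[n^{5K\|R\|_F^2};\mathcal B\big]\le e^{-n}+n^C\,\mathsf W(\mathcal B)^{1/2}.$$
The last step uses Cauchy–Schwarz, Jensen's inequality and Lemma 1. ∎

### Proof of Theorem 2

**Upper bound.** By Theorem 1, it suffices to treat $\mathsf C_k$. We may assume $k\gamma\le c_0/8$, since the bound is otherwise trivial. We will bound the gradient of the marginal density by integration by parts on $\mathrm{St}$.

Let $J=\{k+1,\dots,n\}$, and put
$$\Theta=\sum_{i\le k}t_it_i^\top,\qquad \Theta_0=\Theta-\frac kpI,\qquad \Pi_i=I-t_it_i^\top,\qquad \Sigma=\sum_{j\in J}v_jv_j^\top .$$
On $\mathcal F$ we have $\Sigma=I-\gamma\Theta\succeq I/2$.

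If exchangeable vectors $y_l$ sum to zero, then $\mathbb E\langle y_1,y_2\rangle\le0$. Apply this to $t_lt_l^\top-I/p$, and to $\langle t_l,t_i\rangle\Pi_it_l$ with $l\ne i$. Tightness gives $\mathbb E\langle t_1,t_2\rangle^2\le1/p$, so
$$\mathbb E_{\mathsf C}\|\Theta_0\|_F^2\le k,\qquad \mathbb E_{\mathsf C}\sum_{i\le k}|\Pi_i\Theta t_i|^2\le k^2/p. \tag{18}$$

*Step 1: lifting a vector field.* Let $\zeta$ be a smooth tangent field on $(\mathbb S^{p-1})^k$ with $|\zeta|\le1$. Evaluate it at the directions of the first $k$ rows of $V$. Define a field $X$ on $\mathrm{St}$, near $\mathcal F$, by
$$\dot v_i=|v_i|\zeta_i\quad(i\le k),\qquad \dot v_j=-\sum_{i\le k}\langle\Sigma^{-1}\dot v_i,v_j\rangle v_i\quad(j\in J).$$
It is tangent to $\mathrm{St}$ and commutes with orthogonal mixing of the rows in $J$. Its divergence therefore depends only on the first $k$ rows, and can be computed from their marginal density. That density is proportional to $\det(\Sigma)^{(n-k-p-1)/2}$ [14]. On $\mathcal F$ we get
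$$\operatorname{div}X=\operatorname{div}\zeta-(n-k-p-1)\gamma\sum_{i\le k}\langle\Sigma^{-1}t_i,\zeta_i\rangle .$$

For any function $\phi$, the quantity $|\Pi_i\phi(\Theta)t_i|^2$ is the variance of $\phi$ under the spectral measure of $\Theta$ at $t_i$. The function $(1-\gamma x)^{-1}$ is $4\gamma$-Lipschitz on $[0,k]$, so $|\Pi_i\Sigma^{-1}t_i|\le4\gamma|\Pi_i\Theta t_i|$. By (18),
$$\mathbb E_{\mathsf C}|\operatorname{div}X-\operatorname{div}\zeta|\le4\sqrt p\,k\gamma. \tag{19}$$

*Step 2: restoring the norms.* For $j\in J$, the field $X$ changes $|v_j|^2$ at the rate $-2r_j$. Here $r_j=v_j^\top Bv_j$, and $B$ is the symmetric part of $\sum_{i\le k}\Sigma^{-1}\dot v_iv_i^\top$. We have $\sum_Jr_j=0$. On $\mathcal F$,
$$\|B\|_F\le2\gamma\sqrt k,\qquad |r|\le\sqrt\gamma\,\|B\|_F .$$

For $s\in\mathbb R^J$, let $Y_s$ be the field that fixes the first $k$ rows and moves the others by
$$\dot v_j=\sum_{l\in J}(s_j-s_l)P_{jl}v_l=(s_j\Sigma-M)v_j,\qquad M=\sum_{l\in J}s_lv_lv_l^\top .$$
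It preserves $\Sigma$ and $B$. It changes $|v_j|^2$ at the rate $2(L_Js)_j$, where $L_J$ is the Laplacian on $J$ with weights $P_{jl}^2$. It is a combination of plane rotations, which are divergence free. For constant $s$, its divergence is therefore $\sum_{j<l}(s_j-s_l)(P_{ll}-P_{jj})$, which vanishes on $\mathcal F$.

Choose a smooth cutoff $0\le\chi\le1$ on $\mathrm{St}$ with $|\nabla\chi|\le n^C$. Let it equal one where the gap of $L(P)$ is at least $c_0\omega$, and zero where the gap is at most $c_0\omega/2$.

On $\mathcal F$, deleting the first $k$ vertices lowers each weighted degree by at most $k\gamma^2$. Hence $L_J$ has gap at least $c_0\gamma/8$ on $\mathcal F\cap\operatorname{supp}\chi$. Near this set, define $s=L_J^{-1}r$, with the inverse taken on $\mathbf 1^\perp$, and put $Y=Y_s$. Then $X+Y$ preserves all row norms. On $\mathcal F\cap\operatorname{supp}\chi$,
$$\|M\|_F\le\sqrt\gamma\,|s|\le C\|B\|_F. \tag{20}$$

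*Step 3: the divergence of $Y$.* The equation $L_Js=r$ says that
$$v_l^\top(B+M-s_l\Sigma)v_l=0\qquad(l\in J). \tag{21}$$
Differentiate it along $Y_{e_j}$, for which $\dot v_l=\delta_{lj}\Sigma v_j-P_{jl}v_j$. On $\mathcal F$ this gives $\operatorname{div}Y=\sum_jY_{e_j}s_j=\operatorname{Tr}(L_J^{-1}N)$, where
$$N_{lj}=2\delta_{lj}\,v_j^\top(B+M-s_j\Sigma)\Sigma v_j-2P_{jl}\,v_l^\top\big(B+2M-(s_l+s_j)\Sigma\big)v_j .$$

We have $\Sigma=(1-k/n)I-\gamma\Theta_0$. By (21), the last factor $\Sigma$ in the first term may be replaced by $-\gamma\Theta_0$. Cauchy–Schwarz and (20) then bound the trace norm of that term by $C\gamma\|\Theta_0\|_F\|B\|_F$.

For the second term, note that a matrix with entries $\langle v_l\otimes a_l,v_j\otimes a'_j\rangle$ has trace norm at most $\gamma(\sum|a_l|^2)^{1/2}(\sum|a'_j|^2)^{1/2}$. Since $\sum_J|v_j|^2\le p$, that term has trace norm at most $C\gamma\sqrt p\,\|B\|_F$.

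Using $\|L_J^{-1}\|\le C/\gamma$ and (18), we obtain
$$\mathbb E_{\mathsf C}\big[\chi|\operatorname{div}Y|\big]\le\frac C\gamma\,\mathbb E_{\mathsf C}\big[\chi\|N\|_1\big]\le C(\sqrt k+\sqrt p)\gamma\sqrt k\le C\sqrt p\,k\gamma. \tag{22}$$

*Step 4: conclusion.* Since $X+Y$ preserves the row norms, $\operatorname{div}(\chi(X+Y))$ integrates to zero on $\mathrm{St}$ against any smooth function of the squared norms supported near $\gamma\mathbf 1$. Concentrate that function at $\gamma\mathbf 1$ and use Proposition 1. This gives
$$\mathbb E_{\mathsf C}\operatorname{div}\big(\chi(X+Y)\big)=0 .$$
The term involving $\nabla\chi$ is at most $n^C\mathsf C(\mathcal G^c)$, which is negligible. Let $\mu$ be the $k$-vector marginal of $\chi\mathsf C$. By (19) and (22),
$$\Big|\int\operatorname{div}\zeta\,d\mu\Big|\le C\sqrt p\,k\gamma\qquad\text{whenever }|\zeta|\le1 .$$

This bound survives convolution of $\mu$ with a smooth probability density on $SO(p)^k$. The smoothed measure has a density $g$ with $\int|\nabla g|\,d\sigma^{\otimes k}\le C\sqrt p\,k\gamma$. By (T2), $g$ is within $Ck\gamma$ of its mean in $L^1$. Remove the smoothing, using lower semicontinuity of total variation. Since $\mathsf C_k-\mu$ has negligible mass, the upper bound follows.

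**Lower bound.** Now let $2\le p\le n-2$ be arbitrary, and put
$$U=\sum_{i,j\le k,\ i\ne j}\big(p\langle t_i,t_j\rangle^2-1\big).$$
Under $\sigma^{\otimes k}$, it has mean zero and variance at most $4k^2$. Under $\mathsf W$, tightness and exchangeability give $\mathbb EU=-\Delta$, where
$$\Delta=k(k-1)\frac{p-1}{n-1}\ge\frac{k^2\gamma}4 .$$

The centered variables $\xi_{ij}=p\langle t_i,t_j\rangle^2-\frac{n-p}{n-1}$ satisfy $\sum_{j\ne i}\xi_{ij}=0$. Hence
$$\mathbb E\xi_{12}\xi_{13}=-\frac{\mathbb E\xi_{12}^2}{n-2},\qquad \mathbb E\xi_{12}\xi_{34}=\frac{2\,\mathbb E\xi_{12}^2}{(n-2)(n-3)},$$
and $\operatorname{Var}U\le4k^2\,\mathbb E\xi_{12}^2$. Since $p\langle t_1,t_2\rangle^2=(n-p)R_{12}$, Lemma 1 and duality give $\mathbb E\xi_{12}^2\le C$.

Integrate $U+\Delta/2$ against the difference of the two laws. Cauchy–Schwarz gives
$$\Delta^2\le2\,d_{TV}(\mathsf W_k,\sigma^{\otimes k})\,\big(Ck^2+\Delta^2/2\big),$$
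which is the lower bound. The statements for the other two laws follow from Theorem 1. ∎
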